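# A Leave-One-Out Proof of the Prediction Rate for Function-on-Function Regression with Interaction

Claude

*Autonomous unpublished manuscript*

**Abstract:** Jin, Sun and Du state that penalized least squares for function-on-function regression with interaction has excess risk of order $n^{-2\omega/(2\omega+1)}$, under a fourth-moment condition and eigenvalue decay $k^{-2\omega}$. We give a short proof that refits the model with one extra observation and bounds its leverage. No operator is inverted, and the sample covariance is never compared with the population covariance. The printed statement needs two corrections, as counterexamples show. The coefficient function must range over a bounded set, and it must minimize the prediction error based on the observed predictors. The second requirement is automatic without measurement errors. Under the original assumptions, we prove the rate for every $\omega>0$, uniformly over these coefficient functions. When the second requirement fails, we prove that the risk does not tend to zero.

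*Key words and phrases:* Exchangeability, Function-on-function regression, Leave-one-out, Leverage, Measurement errors, Penalized least squares.

## 1. Introduction

Prediction rates for penalized functional regression are usually derived by perturbing a covariance operator. In this article, we obtain such a rate more directly for the model

$$
Y_i(t)=\int_0^1\!\!\int_0^1 X_i(r)Z_i(s)\beta_0(t,r,s)\,ds\,dr+\epsilon_i(t),\qquad t\in[0,1]. \tag{1.1}
$$

The coefficient function $\beta_0$ lies in a reproducing kernel Hilbert space (RKHS) $\mathcal H$. The predictors are seen through the surrogates $U_i=X_i+\tau_i$ and $V_i=Z_i+\upsilon_i$. Theorem 1 of Jin, Sun and Du (henceforth JSD) asserts that the penalized least squares estimator has excess risk $O_P(n^{-2\omega/(2\omega+1)})$, uniformly over $\mathcal H$.

That assertion is false as printed. The shrinkage bias is unbounded over $\mathcal H$, so the supremum must be taken over a ball, as in Lian (2015, Remark 2). Moreover, measurement errors cause the classical attenuation bias (Carroll et al., 2006), which the assumptions do not exclude. We prove the bound with an explicit attenuation term and show that this term is unavoidable. The stated rate is thereby obtained at every $\beta_0$ at which it is true.

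Earlier proofs of such rates control the difference between a population operator $T$ and its sample version $T_n$. JSD adopt the operator framework of Cai and Yuan (2012) and Sun et al. (2018), with their lemmas in a supplement that was not available to us. The shortest complete proof we know for a functional response is that of Lian (2015). It separates bias from variance, expands a resolvent in each, and bounds the four resulting terms with the help of a weighted Hilbert–Schmidt estimate of $T_n-T$. The quadratic form method of Gu (2013, Chapter 9) avoids resolvents. However, it needs a uniform comparison of the sample and population forms, which it obtains for $\omega>1/2$. Control of the sample covariance remains an ingredient of recent work such as Mostafaiy (2026).

The work closest to ours concerns scalar responses. The relation between leverage and deleted residuals is classical (Craven and Wahba, 1979). Forster and Warmuth (2002) combined it with exchangeability to analyze a modified least squares predictor. Mourtada and Rosasco (2022) and Vaškevičius and Zhivotovskiy (2023) treated ridge regression in this way, and the latter bound its risk by a leverage-weighted squared residual plus a penalty term. We borrow this strategy. Both ridge results assume bounded covariates, which excludes even Gaussian predictors in (1.1). Our additions are a Cauchy–Schwarz step that replaces boundedness by the fourth-moment condition, and a leverage bound suited to functional responses and semi-norm penalties. The latter adapts the familiar effective dimension count (see Zhang, 2005).

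The resulting proof is simpler in the following respects: (1) The deviation estimate for $T_n-T$ disappears, and no other uniform deviation bound replaces it; (2) There is no bias–variance decomposition and no formula for the estimator; (3) Its two lemmas use only the normal equations, orthogonal projection, symmetry, and the Cauchy–Schwarz and Markov inequalities; (4) The same lemmas cover an unpenalized null space, nonunique minimizers, and all $\omega>0$.

Section 2 defines the estimator, Section 3 states the results, and Section 4 gives the counterexamples. Section 5 concludes. The proofs follow in the Supplementary Material, where S1 proves the rate.

## 2. Penalized Function-on-Function Regression with Surrogate Predictors

Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2[0,1]$, and let $\mathcal L_2=L_2([0,1]^3)$. The observations are independent and identically distributed. Indices $1,\dots,n$ form the sample, and index $0$ denotes a new observation. As in JSD, $X_i$, $Z_i$, $(\tau_i,\upsilon_i)$, and $\epsilon_i$ are mutually independent, and $\mathbb E\epsilon_i=0$. Their laws are fixed and their paths lie in $L_2[0,1]$. The product $U(r)V(s)$ is a second-order process, that is, $\mathbb E\|U\|^2\|V\|^2<\infty$.

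Let $K$ be the reproducing kernel and $L_K$ its integral operator, so that $\mathcal H=L_{K^{1/2}}(\mathcal L_2)$. Write

$$
\eta_\beta(x,z)=\iint x(r)z(s)\beta(\cdot,r,s)\,ds\,dr,\qquad \eta_i\beta=\eta_\beta(U_i,V_i).
$$

With $\kappa^2$ the operator norm of $L_K$, the Cauchy–Schwarz inequality gives

$$
\|\eta_\beta(x,z)\|\le\kappa\|x\|\,\|z\|\,\|\beta\|_{\mathcal H}. \tag{2.1}
$$

Let $\mathcal H=\mathcal H_0\oplus\mathcal H_1$ with $N=\dim\mathcal H_0<\infty$. The penalty is $J(\beta)=\|P_1\beta\|_{\mathcal H}^2$, where $P_1$ projects onto $\mathcal H_1$, and $J(f,g)$ is its bilinear form. The case $N=0$ is allowed. The estimator $\hat\beta$ is any measurable minimizer of

$$
\sum_{i=1}^n\|Y_i-\eta_i\beta\|^2+n\lambda J(\beta). \tag{2.2}
$$

Minimizers exist and share the same fitted values. Indeed, minimizing (2.2) amounts to projecting onto the range of $\beta\mapsto(\eta_1\beta,\dots,\eta_n\beta,\sqrt{n\lambda}P_1\beta)$. This range is closed, because the map is bounded below on $\mathcal H_1$ and $N<\infty$.

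## 3. Convergence Rate for Mean Prediction

### 3.1 Notation and Risks

Let $\mathbb E^*$ denote expectation over observation $0$ alone. The excess risk of JSD is

$$
\mathcal E_n^m=\mathbb E^*\|\eta_0(\hat\beta-\beta_0)\|^2 .
$$

Define the prediction error and the attenuation term by

$$
R(\beta)=\mathbb E^*\|Y_0-\eta_0\beta\|^2,\qquad \Delta(\beta_0)=R(\beta_0)-\inf_{\beta\in\mathcal H}R(\beta).
$$

Under the assumptions below, $R$ is finite by (2.1) and (S.4). Without measurement errors, $\Delta(\beta_0)=0$ for every $\beta_0$.

Let $T=L_{K^{1/2}}L_CL_{K^{1/2}}$, where $C$ is the second-moment function of $U(r)V(s)$ and $L_C$ acts on the variables $(r,s)$. Thus $\langle f,Tf\rangle_{\mathcal L_2}=\mathbb E\|\eta_0L_{K^{1/2}}f\|^2$, as in the risk formula of JSD. Let $\rho_1\ge\rho_2\ge\cdots$ be the positive eigenvalues of $T$, with orthonormal eigenfunctions $\zeta_k$. The functions $\varphi_k=L_{K^{1/2}}\zeta_k$ are orthonormal in $\mathcal H$, and

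$$
\mathbb E\|\eta_0\varphi_k\|^2=\rho_k. \tag{3.1}
$$

If they do not span $\mathcal H$, we complete them to an orthonormal basis. The added functions have eigenvalue zero, and are included in (C5) and in every tail sum below.

### 3.2 Asymptotic Results

In our notation, the assumptions of JSD are the following.

**(C1)** $K$ is a symmetric, positive definite, square integrable kernel.

**(C2)** For some $c>0$ and all $f\in\mathcal L_2$,
$$\int\mathbb E\{(\eta_0f)(t)^4\}\,dt\le c\int[\mathbb E\{(\eta_0f)(t)^2\}]^2\,dt.$$

**(C3)** $\rho_k\asymp k^{-2\omega}$ for some $\omega>0$.

**(C4)** $\mathbb E\{\epsilon_i(t)^2\}\le M<\infty$ for all $t$.

**(C5)** Almost surely, for every $k$, each of $\|\eta_{\varphi_k}(X_i,\upsilon_i)\|^2$, $\|\eta_{\varphi_k}(\tau_i,Z_i)\|^2$, and $\|\eta_{\varphi_k}(\tau_i,\upsilon_i)\|^2$ is at most $\rho_k$.

JSD write (C5) by pairing a function of $(r,s)$ with a function of $(t,r,s)$. The result is a function of $t$, whose size we measure in $L_2[0,1]$. Remark 1 gives a version without (C5).

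Applied to functions that are constant in $t$, (C2) says that every linear functional $W=\iint U(r)V(s)f(r,s)\,ds\,dr$ satisfies $\mathbb EW^4\le c(\mathbb EW^2)^2$. By Cauchy–Schwarz, any two such functionals satisfy $\mathbb E(W^2W'^2)\le c\,\mathbb EW^2\,\mathbb EW'^2$. Taking $W=(\eta_0g)(t)$ and $W'=(\eta_0g)(t')$, and integrating, gives

$$
\mathbb E\|\eta_0g\|^4\le c\,(\mathbb E\|\eta_0g\|^2)^2,\qquad g\in\mathcal H. \tag{3.2}
$$

Put $\gamma_n=n^{-2\omega/(2\omega+1)}$.

**Theorem 1.** *Suppose that (C1)–(C5) hold and $\lambda\asymp\gamma_n$. For each $B<\infty$, there is a constant $D$ such that, for all $n$ and all $A>0$,*

$$
\sup_{\|\beta_0\|_{\mathcal H}\le B}\mathbb P\big[\mathcal E_n^m\ge A\{\gamma_n+\Delta(\beta_0)\}\big]\le D(\gamma_n+A^{-1}). \tag{3.3}
$$

*In particular,*

$$
\lim_{A\to\infty}\limsup_{n\to\infty}\ \sup_{\|\beta_0\|_{\mathcal H}\le B,\ \Delta(\beta_0)=0}\mathbb P\{\mathcal E_n^m\ge An^{-2\omega/(2\omega+1)}\}=0 .
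$$

The next result shows that the restriction $\Delta(\beta_0)=0$ removes only cases in which the conclusion fails. It plays no part in the proof of Theorem 1.

**Theorem 2.** *Under the assumptions of Theorem 1, for every fixed $\beta_0\in\mathcal H$ and $\varepsilon>0$,*

$$
\mathbb P\{\mathcal E_n^m\le\Delta(\beta_0)-\varepsilon\}\to0 .
$$

Without measurement errors, only the penalized part of $\beta_0$ needs to be bounded.

**Corollary 1.** *Suppose that $\tau_i=\upsilon_i=0$, (C1)–(C4) hold, and $\lambda\asymp\gamma_n$. Then, for each $B<\infty$,*

$$
\lim_{A\to\infty}\limsup_{n\to\infty}\sup_{J(\beta_0)\le B}\mathbb P\{\mathcal E_n^m\ge An^{-2\omega/(2\omega+1)}\}=0 .
$$

When attenuation is present, the rate can still hold relative to the best predictor in the model.

**Corollary 2.** *Suppose that (C1)–(C3) hold and $\lambda\asymp\gamma_n$. If $\beta_*\in\mathcal H$ minimizes $R$ and $\mathbb E(\|Y_0-\eta_0\beta_*\|^2\mid U_0,V_0)$ is bounded, then $R(\hat\beta)-R(\beta_*)=O_P(\gamma_n)$.*

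**Remark 1.** Let $d=\eta_{\beta_0}(X_0,Z_0)-\eta_0\beta_0$ and $\delta^2=\mathbb E\|d\|^2$. If (C5) is dropped, (3.3) holds with $\delta^2$ in place of $\Delta(\beta_0)$. If $\tau_i$ and $\upsilon_i$ are independent with zero means, then $\Delta(\beta_0)=0$ exactly when $\delta=0$. For such errors, the second assertion of Theorem 1 therefore needs no form of (C5).

## 4. Counterexamples

Let $\psi_1=1$ and $\psi_j(t)=\sqrt2\cos\{(j-1)\pi t\}$ for $j\ge2$. Let $K$ be the threefold tensor product of the continuous kernel $\sum_jj^{-2}\psi_j(t)\psi_j(t')$, and let $J(\beta)=\|\beta\|_{\mathcal H}^2$. Take $X_i$ and $Z_i$ to be constant functions whose values are independent uniform signs, and set $\upsilon_i=\epsilon_i=0$. Then (C1) and (C4) hold.

### 4.1 Functional Measurement Errors

Let $\tau_i$ be a further independent uniform sign. Then $\eta_i\beta=U_iZ_i\iint\beta(\cdot,r,s)\,ds\,dr$, with $\mathbb EU_i^2=2$ and $\mathbb EU_i^4=8$. Hence (C2) holds with $c=2$, and (C3) holds with $\rho_k=2k^{-2}$ and $\varphi_k=\psi_k(t)/k$. The quantities in (C5) are $0$, $\rho_k/2$, and $0$.

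For $\beta_0\equiv1$, the criterion (2.2) separates in the cosine basis. Its minimizer is the constant function

$$
\hat\beta=\frac{\sum_{i=1}^nU_iX_i}{\sum_{i=1}^nU_i^2+n\lambda}\longrightarrow\frac12\quad\text{almost surely}.
$$

Thus $\mathcal E_n^m\to1/2$, although (C1)–(C5) all hold.

### 4.2 Unbounded Coefficient Functions

Now let $\tau_i=0$, so that the assumptions hold with $c=1$ and $\rho_k=k^{-2}$. For $\beta_0\equiv b$, we have $\hat\beta=b/(1+\lambda)$ and $\mathcal E_n^m=b^2\lambda^2/(1+\lambda)^2$. Letting $b\to\infty$ gives $\sup_{\beta_0\in\mathcal H}\mathbb P(\mathcal E_n^m\ge A\gamma_n)=1$ for all $n$ and $A$.

## 5. Conclusion

The prediction rate for (2.2) follows from the fact that a new observation has small average leverage. Its prediction residual is then nearly a training residual, and training residuals are controlled by the definition of the estimator. Under (C1)–(C5), this gives the rate of JSD uniformly over bounded sets of coefficient functions with $\Delta(\beta_0)=0$. When $\Delta(\beta_0)>0$, consistency for $\beta_0$ requires a different estimator.

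## Supplementary Material

### S1. Proof of Theorem 1

Abbreviate $\mathcal E=\mathcal E_n^m$ and $\Delta=\Delta(\beta_0)$. Put $h=\hat\beta-\beta_0$ and $\xi=Y_0-\eta_0\beta_0$. Using all $n+1$ observations, define a semi-inner product and the leverages by

$$
Q(f,g)=\sum_{i=0}^n\langle\eta_if,\eta_ig\rangle+n\lambda J(f,g),\qquad 
\ell_i=\sup_{g\in\mathcal H}\frac{\|\eta_ig\|^2}{Q(g)}\in[0,1],
$$

where $Q(g)=Q(g,g)$ and $0/0=0$. Write $\ell=\ell_0$.

**Lemma 1.** *Under (C1) and (C2), the event $G=\{\mathbb E^*\ell\le1/(256c)\}$ satisfies $\mathbb P(G^c)\le256c\,\mathbb E\ell$, and*

$$
\tfrac14\mathbb E(\mathcal E1_G)\le\lambda J(\beta_0)+2\Delta+4\,\mathbb E(\ell\|\xi\|^2)+R(\beta_0)\,\mathbb P(G^c).
$$

*Proof.* The first claim is Markov's inequality. Let $\tilde\beta$ minimize (2.2) with the term $i=0$ added to the sum, and let $\tilde e=Y_0-\eta_0\tilde\beta$. The $n+1$ residuals of this fit are exchangeable, and the criterion is no larger at $\tilde\beta$ than at $\beta_0$. Therefore,

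$$
\mathbb E\|\tilde e\|^2\le R(\beta_0)+\lambda J(\beta_0). \tag{S.1}
$$

Let $e=Y_0-\eta_0\hat\beta=\xi-\eta_0h$ and $u=\tilde\beta-\hat\beta$. Subtracting the normal equations of the two fits gives $Q(u,g)=\langle e,\eta_0g\rangle$ for all $g\in\mathcal H$. Hence

$$
\|\eta_0u\|^2\le\ell\,Q(u)\le\ell\,\|e\|\,\|\eta_0u\|.
$$

Since $\tilde e=e-\eta_0u$, it follows that $\|\tilde e\|\ge(1-\ell)\|e\|$, and so

$$
\|\tilde e\|^2\ge\|e\|^2-2\ell\|e\|^2\ge\|e\|^2-4\ell\|\xi\|^2-4\ell\|\eta_0h\|^2. \tag{S.2}
$$

Now apply $\mathbb E^*$, under which $h$ is fixed. By the parallelogram law,

$$
\mathbb E^*\|e\|^2=R(\hat\beta)=2R\{(\hat\beta+\beta_0)/2\}-R(\beta_0)+\mathcal E/2\ \ge\ R(\beta_0)-2\Delta+\mathcal E/2 .
$$

By Cauchy–Schwarz, $\ell^2\le\ell$, and (3.2),

$$
4\,\mathbb E^*(\ell\|\eta_0h\|^2)\le4(c\,\mathbb E^*\ell)^{1/2}\mathcal E\le\mathcal E/4\quad\text{on }G .
$$

Thus $\mathbb E^*\|\tilde e\|^2\ge\{R(\beta_0)+\mathcal E/4\}1_G-2\Delta-4\,\mathbb E^*(\ell\|\xi\|^2)$. This follows from (S.2) on $G$, and is trivial on $G^c$. Take expectations and use (S.1). ∎

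For an integer $m\ge0$, let $\mathcal F=\{f\in\mathcal H_1:f\perp\varphi_1,\dots,\varphi_m\}$. Let $a_i$ be the squared operator norm of $\eta_i$ restricted to $\mathcal F$.

**Lemma 2.** *Under (C1), $\mathbb E\{\ell-a_0/(n\lambda)\}_+\le(N+m)/(n+1)$.*

*Proof.* On the closed subspace $\mathcal F$, the form $Q$ is bounded and $Q(f)\ge n\lambda\|f\|_{\mathcal H}^2$. Hence the $Q$-orthogonal projection onto $\mathcal F$ exists, and the $Q$-orthogonal complement of $\mathcal F$ has dimension at most $N+m$. Diagonalizing $Q$ on that complement gives $Q$-orthonormal vectors $w_1,\dots,w_q$, with $q\le N+m$, such that every $g\in\mathcal H$ has the form

$$
g=f+\sum_jb_jw_j+w,\qquad f\in\mathcal F,\quad Q(w)=0,\quad Q(g)=Q(f)+\sum_jb_j^2 .
$$

Since $\eta_iw=0$ and $\|\eta_if\|^2\le a_iQ(f)/(n\lambda)$, Cauchy–Schwarz gives

$$
\|\eta_ig\|^2\le\Big(\frac{a_i}{n\lambda}+\sum_j\|\eta_iw_j\|^2\Big)Q(g).
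$$

Consequently,

$$
\sum_{i=0}^n\Big(\ell_i-\frac{a_i}{n\lambda}\Big)_+\le\sum_j\sum_{i=0}^n\|\eta_iw_j\|^2\le\sum_jQ(w_j)\le N+m.
$$

The $n+1$ terms on the left have the same distribution. ∎

*Proof of Theorem 1.* We have $\xi=\epsilon_0+d$, with $d$ as in Remark 1. We check that, uniformly over $\|\beta_0\|_{\mathcal H}\le B$,

$$
\mathbb E\ell=O(\gamma_n),\qquad \mathbb E(\ell\|d\|^2)=O(\gamma_n),\qquad \mathbb E\|d\|^2=O(1). \tag{S.3}
$$

*Case $\omega>1/2$.* Take $m=\lceil n^{1/(2\omega+1)}\rceil$. Since $a_0\le\sum_{k>m}\|\eta_0\varphi_k\|^2$, (3.1) and (C3) give $\mathbb Ea_0=O(m^{1-2\omega})=O(m\lambda)$. Lemma 2 yields $\mathbb E\ell=O(m/n)=O(\gamma_n)$. Next,

$$
-d=\eta_{\beta_0}(X_0,\upsilon_0)+\eta_{\beta_0}(\tau_0,Z_0)+\eta_{\beta_0}(\tau_0,\upsilon_0).
$$

Expanding $\beta_0$ in the $\varphi_k$ and using (C5) gives $\|d\|\le3B(\sum_k\rho_k)^{1/2}$. This proves (S.3).

*Case $\omega\le1/2$.* This case cannot occur for continuous $K$, since $T$ then has finite trace. To cover it, note that for any $\omega$,

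$$
\mathbb E\|U\|^4\|V\|^4<\infty,\qquad \mathbb E\|X\|^4\|Z\|^4<\infty. \tag{S.4}
$$

The first bound follows as (3.2) did, by summing over the coordinates of $U(r)V(s)$ in an orthonormal basis. That expectation is positive because $T\ne0$. Conditioning on $(\tau,\upsilon)$ therefore gives fixed functions $x,z$ with $0<\mathbb E\|X+x\|^4\,\mathbb E\|Z+z\|^4<\infty$, which implies the second bound.

By (2.1) and (S.4), $\mathbb Ea_0^2$ and $\mathbb E\|d\|^4$ are bounded. Take $m=0$ in Lemma 2. The positive part there is at most one, so

$$
(\mathbb E\ell^2)^{1/2}\le(N/n)^{1/2}+(\mathbb Ea_0^2)^{1/2}/(n\lambda)=O(\gamma_n),
$$

where we used $\gamma_n\ge n^{-1/2}$. Cauchy–Schwarz now gives (S.3).

In both cases, $\epsilon_0$ is independent of $\ell$ and $\mathbb E\|\epsilon_0\|^2\le M$. Thus (S.3) implies $\mathbb E(\ell\|\xi\|^2)=O(\gamma_n)$ and $R(\beta_0)=O(1)$. Lemma 1 gives $\mathbb P(G^c)=O(\gamma_n)$ and $\mathbb E(\mathcal E1_G)=O(\gamma_n+\Delta)$. Markov's inequality yields (3.3). ∎

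### S2. Proofs of the Corollaries and Remark 1

For Corollary 1, we have $d=0$, $\Delta=0$, and $R(\beta_0)\le M$. The proof above then makes no use of (C5), and involves $\beta_0$ only through $J(\beta_0)$.

For Corollary 2, note that Lemma 1 does not use model (1.1). It therefore applies with $\beta_*$ in place of $\beta_0$, and then $\Delta=0$. The bound $\mathbb E\ell=O(\gamma_n)$ used only (C1)–(C3). Since $\ell$ depends only on the surrogates, the conditional moment assumption gives $\mathbb E(\ell\|\xi\|^2)=O(\gamma_n)$. Finally, $R(\hat\beta)-R(\beta_*)=\mathbb E^*\|\eta_0(\hat\beta-\beta_*)\|^2$ because $\beta_*$ minimizes $R$.

For Remark 1, we have $R(\beta_0)=\mathbb E\|\epsilon_0\|^2+\delta^2$ and $\inf R\ge\mathbb E\|\epsilon_0\|^2$, so $\Delta\le\delta^2$. Also, $\mathbb E(\ell\|d\|^2)\le\delta^2$. Lemma 1 then gives $\mathbb E(\mathcal E1_G)=O(\gamma_n+\delta^2)$ without (C5). For independent centered errors, $\mathbb E(d\mid X_0,Z_0)=0$, and hence $\mathbb E\langle\xi,\eta_0\beta_0\rangle=-\delta^2$. This must vanish if $\beta_0$ minimizes $R$. ∎

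### S3. Proof of Theorem 2

Let $\Gamma(f,g)=\mathbb E^*\langle\eta_0f,\eta_0g\rangle$ and $\Gamma_n(f,g)=n^{-1}\sum_{i=1}^n\langle\eta_if,\eta_ig\rangle$. Fix $g\in\mathcal H$. Comparing (2.2) at $\hat\beta$ and $\beta_0$ shows that $\lambda J(\hat\beta)=O_P(1)$, so $\lambda J(\hat\beta,g)=O_P(\lambda^{1/2})$. The normal equation and the law of large numbers give

$$
\Gamma_n(h,g)=\frac1n\sum_{i=1}^n\langle Y_i-\eta_i\beta_0,\eta_ig\rangle-\lambda J(\hat\beta,g)=\mathbb E\langle\xi,\eta_0g\rangle+o_P(1).
$$

Almost surely, every $\eta_i$ vanishes on the finite-dimensional space $\mathcal N=\{f\in\mathcal H_0:\Gamma(f,f)=0\}$. We may therefore remove from $h$ its component in $\mathcal N$. The form $\Gamma$ is bounded on $\mathcal H$ and positive definite on the finite-dimensional space $\mathcal H_0\ominus\mathcal N$. Hence $\|h\|_{\mathcal H}^2$ is at most a constant times $\mathcal E+J(h)$. On the event $\{\mathcal E\le\Delta\}$, this gives $\|h\|_{\mathcal H}=O_P(\lambda^{-1/2})$.

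Let $\eta_i^*$ be the adjoint of $\eta_i$. By (2.1) and (S.4), the independent $\mathcal H$-valued variables $\eta_i^*\eta_ig$ have a finite second moment. Their average is thus within $O_P(n^{-1/2})$ of its mean. On $\{\mathcal E\le\Delta\}$, it follows that

$$
\Gamma_n(h,g)-\Gamma(h,g)=O_P\{(n\lambda)^{-1/2}\}=o_P(1).
$$

On the same event, $\Gamma(h-g,h-g)\ge0$ gives

$$
\mathcal E\ge2\Gamma(h,g)-\Gamma(g,g)=R(\beta_0)-R(\beta_0+g)+o_P(1).
$$

Choosing $g$ with $R(\beta_0)-R(\beta_0+g)>\Delta-\varepsilon/2$ completes the proof. ∎

## References

Cai, T. T. and M. Yuan (2012). Minimax and adaptive prediction for functional linear regression. *J. Amer. Statist. Assoc.* 107, 1201–1216.

Carroll, R. J., D. Ruppert, L. A. Stefanski, and C. M. Crainiceanu (2006). *Measurement Error in Nonlinear Models* (2nd ed.). Chapman & Hall/CRC.

Craven, P. and G. Wahba (1979). Smoothing noisy data with spline functions. *Numer. Math.* 31, 377–403.

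Forster, J. and M. K. Warmuth (2002). Relative expected instantaneous loss bounds. *J. Comput. System Sci.* 64, 76–102.

Gu, C. (2013). *Smoothing Spline ANOVA Models* (2nd ed.). Springer.

Jin, H., X. Sun, and P. Du. Optimal function-on-function regression with interaction between functional predictors. *Statist. Sinica*, Preprint SS-2020-0480, doi:10.5705/ss.202020.0480.

Lian, H. (2015). Minimax prediction for functional linear regression with functional responses in reproducing kernel Hilbert spaces. *J. Multivariate Anal.* 140, 395–402. arXiv:1211.4080.

Mostafaiy, B. (2026). Spectral regularization in multiple functional linear regression. arXiv:2612.20763.

Mourtada, J. and L. Rosasco (2022). An elementary analysis of ridge regression with random design. *C. R. Math.* 360, 1055–1063. arXiv:2203.08564.

Sun, X., P. Du, X. Wang, and P. Ma (2018). Optimal penalized function-on-function regression under a reproducing kernel Hilbert space framework. *J. Amer. Statist. Assoc.* 113, 1601–1611.

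Vaškevičius, T. and N. Zhivotovskiy (2023). Suboptimality of constrained least squares and improvements via non-linear predictors. *Bernoulli* 29, 473–495. arXiv:2009.09304.

Zhang, T. (2005). Learning bounds for kernel regression using effective data dimensionality. *Neural Comput.* 17, 2077–2098.
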